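# Synchronization on Lie Groups without Dithers: Blind Agents with No Clock and No Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Blind agents on a connected Lie group $G$ receive only the value of a synchronization cost. This paper asks whether they need a dither. We consider static laws, in which the velocity of each agent is a fixed function of the current cost. We prove that such a law can synchronize all initial states near the synchronization set if and only if $G$ is non-abelian, apart from the case of two agents in one dimension. The convergence is exact and exponential, although no static law gives asymptotic stability. On abelian groups only a null set of initial states can synchronize. On $SO(3)$ and $SE(3)$, one static law serves all connected graphs on a given set of agents, below the first positive critical value of their costs, with probability arbitrarily close to one. An explicit almost global law is given for two agents on $SO(3)$.

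## I. Introduction

Agents on a Lie group are usually synchronized by exchanging relative positions along the edges of a graph, see [2]. Taringoo [1] showed that this exchange can be dropped. In that work the agents are *blind*: they receive only a scalar cost. Each agent applies a sinusoidal dither with its own frequencies, and the network converges locally to a small neighborhood of the synchronization set.

Related extremum seeking methods on manifolds appear in [3], [4]. Later work obtains exact convergence [5], [6], treats switching graphs and global problems by hybrid laws [7], and replaces sinusoids by Brownian dithers [8]. All of these methods use an external signal. Dither-free schemes use additional information instead, such as stored data [9], the derivative of the cost [10], or a ramp, an integrator and a timer [11].

In this paper the agents have no dither, no clock and no internal state. Each one converts the present value of the cost into a body velocity. All configurations of equal cost then receive the same command, so one may expect synchronization to fail. We show that it does fail on abelian groups (Theorem 2), and that it is possible on every other connected Lie group, for any number of agents (Theorem 3). The reason is that a motion common to all agents preserves synchrony but conjugates their relative positions. On a non-abelian group this conjugation can replace the dither. To our knowledge, this question has not been considered before.

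Theorem 3 is local, and its law depends on the Hessian of the cost. For the two groups used as examples in [1], we also construct a law which works for many graphs at once, on any sublevel set free of undesired critical points, outside a set of small measure (Theorem 4). Three ideas used for rigid bodies come from earlier work: gradients can be generated by Lie brackets [12], the cost can be placed in a phase [13], and the rotation of a swimmer can serve as its probing signal [14]. Our results concern exact measurements, and we make no claim about noise.

Section II formulates the problem, and Section III gives two obstructions. Section IV constructs the law on non-abelian groups. Section V treats rigid bodies, and Section VI gives an explicit example.

## II. Preliminaries and problem formulation

Let $G$ be a connected Lie group of dimension $n$ with Lie algebra $\mathcal L$, and consider $m\ge2$ agents $g_1,\dots,g_m\in G$. The synchronization set is the diagonal subgroup $G_c\subset G^m$. Following [1], we work on the quotient $M$ of $G^m$ by the left action of $G_c$. The relative positions $h_j=g_1^{-1}g_j$, $j\ge 2$, identify $M$ with $G^{m-1}$, and $G_c$ becomes a point $o$. We assume that $N=\dim M=n(m-1)\ge2$.

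For $U\in\mathcal L^m$, the equations $\dot g_j=g_jU_j$ induce the vector field
$$\dot h_j=h_jU_j-U_1h_j \tag{1}$$
on $M$, which we also denote by $U$.

**Assumption 1.** The cost $J:M\to[0,\infty)$ is locally Lipschitz and vanishes only at $o$. It is smooth near $o$, and its Hessian at $o$ is positive definite.

This holds for $\frac12\sum_{(i,j)\in\mathcal E}d^2(g_i,g_j)$, for every connected graph and every left invariant Riemannian metric.

**Definition 1.** A *static law* is a locally bounded map $u:[0,\infty)\to\mathcal L^m$ which is $C^1$ on $(0,\infty)$ and satisfies $u(0)=0$. Its closed loop is
$$\dot g_j=g_j\,u_j(J),\qquad j=1,\dots,m. \tag{2}$$
Solutions are stopped if they reach $o$. The *basin* is the set of points of $M$ whose solutions converge to $o$.

Multiplying $u$ by a positive function of $J$ does not change the orbits in $M\setminus\{o\}$. With a factor that vanishes fast enough at $0$, any static law becomes Lipschitz near $0$, and a law that is smooth on $(0,\infty)$ becomes smooth on $[0,\infty)$.

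**Lemma 1** ([15], Section 52)**.** An asymptotically stable equilibrium of a locally Lipschitz vector field on $\mathbb R^N$ has index $(-1)^N$.

We first construct piecewise smooth laws, using the following terms.

**Definition 2.** An arc of a solution is *rising* if $\dot J>0$ on it and *falling* if $\dot J<0$ on it. At a jump of the law, both one-sided derivatives must have this sign. If a finite arc is rising or falling near each of its ends and near each jump, nearby arcs define a local diffeomorphism between its initial and final level sets. We call this the *transit map*.

Replace a jump by a smooth convex interpolation over levels of width $\delta$. An arc as above spends time $O(\delta)$ there, so it changes by $O(\delta)$, uniformly over compact families of arcs. Hence, if a transit map carries a compact set into an open set, it still does so after smoothing, and after a further small perturbation of the vector field.

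## III. Obstructions to static synchronization

**Theorem 1.** No static law makes $o$ asymptotically stable.

*Proof.* Suppose that $u$ does. We may take $u$ Lipschitz near $0$. On a small level sphere $\{J=y\}$ around $o$, the closed loop has no zeros and coincides with (1) for the constant $U=u(y)$. By Lemma 1, this field has nonzero degree on the sphere.

A zero of (1) requires $U_1=\mathrm{Ad}_{h_2}U_2$. The adjoint orbit of $U_2$ has dimension less than $n$, since $\mathrm{ad}_{U_2}$ is singular. Thus an arbitrarily small change of $U_1$ removes all zeros of (1) from $M$. The degree is therefore zero, a contradiction. ∎

Theorem 1 leaves open convergence without Lyapunov stability. On abelian groups this fails as well.

**Theorem 2.** If $G$ is abelian, the basin of every static law has measure zero.

*Proof.* In exponential coordinates near $o$, the closed loop is $\dot x=v(J(x))$, where $v=(u_j-u_1)_{j\ge2}$. Take a small neighborhood of $o$ on which the Hessian $H$ of $J$ is uniformly positive definite and $|\nabla J|^2\le CJ$. Let $\Sigma$ be the set of points other than $o$ whose solutions stay in this neighborhood and converge to $o$. Every point of the basin other than $o$ lies in $\Sigma$ at some rational time, and the flow maps are locally bi-Lipschitz. So it suffices to show that $\Sigma$ is null.

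Along a solution in $\Sigma$ we have $v\ne0$. Whenever $\dot J=0$, we have $\ddot J=H(v,v)>0$. Thus $J$ has no local maximum in time. Since $J\to0$, the solution is falling throughout.

The solution can therefore be parametrized by $J$, as an integral curve of $F=v(J)/(v(J)\cdot\nabla J)$. The terms containing $v'$ cancel in the divergence of $F$, and
$$\operatorname{div}F=-\frac{H(v,v)}{(v\cdot\nabla J)^2}\le-\frac{\kappa}{J}$$
for some $\kappa>0$. Equip the level $\{J=y\}$ with the measure $\mathfrak m_y=dS/|\nabla J|$. Since $FJ=1$, Liouville's formula gives
$$\mathfrak m_{y'}(\Sigma)\ge(y/y')^\kappa\,\mathfrak m_y(\Sigma),\qquad 0<y'<y.$$
The left side is $O(y'^{\,N/2-1})$, which is bounded as $y'\to0$. Hence $\mathfrak m_y(\Sigma)=0$ for every $y$, and $\Sigma$ is null by the coarea formula. ∎

## IV. Static algorithm for synchronization on non-abelian groups

The law has an inner and an outer part. The inner part leads a narrow tube of solutions to $o$. All solutions that escape from it leave in nearly the same direction. The outer part turns these solutions around and focuses them into the tube.

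### A. The model system

Let $G$ be non-abelian, and fix a non-central element $\xi\in\mathcal L$. We use laws of the form
$$u_1=\lambda\xi,\qquad u_j=\lambda\xi+v_j\quad(j\ge2),$$
with $\lambda\in\mathbb R$ and $v\in\mathcal L^{m-1}=\mathbb R^N$. We take the Hessian of $J$ at $o$ as the inner product of $\mathbb R^N$, and write $S_r$ for the sphere of radius $r$.

The term $\lambda\xi$ conjugates each $h_j$. In the coordinates $\log h_j$ it is therefore the linear field $\lambda Ax$, where $Ax=([x_j,\xi])_j$. The map $A$ is nonzero and singular. Choose $\ell\ne0$ with $A^T\ell=0$. The function $L=\langle\ell,(\log h_j)_j\rangle$ is then unaffected by this term.

By the Morse lemma, a change of coordinates tangent to the identity gives $J=|x|^2/2$. In these coordinates
$$\dot x=\lambda a(x)+B(x)v,\qquad \dot L=\langle\ell,v\rangle+O(|x||v|), \tag{3}$$
where $a(x)=Ax+O(|x|^2)$ and $B(x)=I+O(|x|)$. We regard $\lambda$ and $v$ as functions of $r=\sqrt{2J}$, and first study the model
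$$\dot x=\lambda(|x|)Ax+v(|x|). \tag{4}$$

At a point $x$ we may prescribe both $\lambda$ and the velocity $f$, by taking $v=f-\lambda Ax$. For this constant law, at $x$,
$$\dot J=\langle x,f\rangle,\qquad \ddot J=|f|^2+\lambda\langle x,Af\rangle,\qquad \langle\ell,v\rangle=\langle\ell,f\rangle. \tag{5}$$
At a second point $x'$, the same law gives
$$\dot J=\langle x',f\rangle+\lambda\Gamma(x,x'),\qquad \Gamma(x,x')=\langle x',A(x'-x)\rangle. \tag{6}$$

Call $x$ *regular* if $A^Tx\notin\mathbb Rx$. Equivalently, the form $w\mapsto\langle x,Aw\rangle$ is nonzero on $x^\perp$. Since $A$ is not scalar, the regular points form an open dense set. Fix a regular unit vector $b$ with $\langle\ell,b\rangle>0$ and $Ab\ne0$.

### B. Focusing of solutions

A *tangential step* starts at a point $x$ under a constant law with $0\ne f\perp x$ and $\ddot J\ne0$. It lasts for a time so short that $\ddot J$ keeps its sign. The flow of this constant law, taken on all of $\mathbb R^N$, defines a smooth map from the initial sphere near $x$ to the final sphere. Its derivative at $x$ annihilates $f$, because moving along an orbit does not change the point of arrival.

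Suppose that $\langle x,b\rangle$ has the sign of $\ddot J$. Replacing $v$ by $v+\epsilon b$, with small $\epsilon>0$, turns the step into a rising or falling arc. The value and derivative of its transit map converge to those of the preceding map as $\epsilon\to0$. In a chain with several tangential steps, we perturb the last one first, and each earlier one by a sufficiently smaller amount. We call this *resolving* the chain.

**Lemma 2.** There are $\kappa\in(0,1)$ and a piecewise constant law on $\frac12\le r\le1$, with $\langle\ell,v\rangle>0$, such that falling arcs of (4) carry
$$D=\{x\in S_1:|x+b|\le\kappa\}$$
into the interior of $\frac12D$ in $S_{1/2}$.

*Proof.* We build a chain of steps from $-b$. They are so short that the current point $x$ stays regular and close to $-b$. Suppose that the image of the derivative of the chain contains a vector $w\ne0$. Note that $w\perp x$.

We first arrange that $\langle x,Aw\rangle\ne0$. If this fails, apply $\lambda=0$ with $v$ close to $b$. After time $t$, the point is $x_t=x+tv$, and the image of $w$ is
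$$w_t=w-\frac{t\langle v,w\rangle}{\langle x_t,v\rangle}\,v.$$
Hence
$$\frac{d}{dt}\langle x_t,Aw_t\rangle\Big|_{t=0}=\langle v,Aw\rangle-\frac{\langle x,Av\rangle\langle v,w\rangle}{\langle x,v\rangle}.$$
If this vanished for all $v$ near $b$, then $\langle v,Aw\rangle\langle x,v\rangle=\langle x,Av\rangle\langle v,w\rangle$ would hold for all $v$. On $x^\perp$ the left side is zero, while the right side is a product of two nonzero linear forms. So a suitable short step gives $\langle x,Aw\rangle\ne0$.

Now take $f=\pm w$ with $\langle\ell,f\rangle\ge0$, and choose $\lambda$ in (5) so that $\ddot J<0$. This tangential step lowers the rank of the derivative. After at most $N-1$ repetitions, the derivative is zero.

Resolve the chain, which gives $\langle\ell,v\rangle>0$ on every step. Then join its endpoint $x$ to $-b/2$ by the law $\lambda=0$, $v=-b/2-x$. This $v$ is close to $b/2$, so the last arc is falling and also has $\langle\ell,v\rangle>0$. The resulting transit map sends $-b$ to $-b/2$, and its derivative there can be made of norm less than $\frac12$. Any sufficiently small $\kappa$ now works. ∎

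The outer part requires more care, because a returning solution crosses each level twice under the same command.

**Lemma 3.** For every $\eta>0$ there is a piecewise smooth law on $r\ge1$, constant for large $r$, with the following property. The solution of (4) from $b$ rises from $S_1$ and first returns to it at $-b$, falling. The derivative of its transit map at $b$ has norm less than $\eta$.

*Proof.* We build the law outwards. On each sphere, $x$ denotes the point of the rising arc that starts at $b$, and $x'$ denotes the point of the falling arc that ends at $-b$. Steps 1 and 2 are so short that $x$ stays near $b$, while $x'$ stays regular and near $-b$.

*Step 1.* Apply $v=b$ with a small $\lambda\ne0$. Initially $\Gamma=2\langle b,Ab\rangle$. If this is zero, then initially
$$\frac{dx}{dJ}=b+\lambda Ab,\qquad \frac{dx'}{dJ}=-b+\lambda Ab,\qquad \frac{d\Gamma}{dJ}=-2\lambda|Ab|^2\ne0.$$
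In either case $\Gamma(x,x')\ne0$ after a short step.

*Step 2.* Given $0\ne w\perp x$, take $f=\pm w$ with $\langle x',f\rangle\le0$, and a small $\lambda$ with $\lambda\Gamma<0$. By (5), this is a tangential step at $x$ with $\ddot J>0$. By (6), the arc through $x'$ is falling. After at most $N-1$ short steps of this kind, the derivative along the chain from $b$ is zero, and $\Gamma$ is still nonzero. Let $S_r$ be the sphere reached, and put
$$\mathcal C=\{z\in S_r:\Gamma(z,x')\,\Gamma(x,x')>0\}.$$
This is the intersection of a sphere with an open half-space, so it is connected.

*Step 3.* We find a turning arc. Since $x'$ is regular, there is $f\perp x'$ such that $\langle x',Af\rangle$ has the sign of $\Gamma(x,x')$. Choose $\lambda$ with $|f|^2+\lambda\langle x',Af\rangle<0$, and prescribe the velocity $f-\epsilon x'$ at $x'$. For small $\epsilon>0$, the cost is strictly concave along this solution near $x'$. The solution therefore rose from $S_r$ a time $\tau=O(\epsilon)$ earlier, at a point $z=x'-\tau f+o(\tau)$. Since $\Gamma(z,x')=\tau\langle x',Af\rangle+o(\tau)$, we have $z\in\mathcal C$.

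The endpoints of this arc satisfy
$$x'=e^{\tau\lambda A}z+\Big(\int_0^\tau e^{s\lambda A}ds\Big)v,$$
and the matrix in parentheses is invertible for small $\tau$. So every pair on a common sphere that is close to $(z,x')$ is joined by an arc with a slightly different constant $v$. By strict concavity, that arc lies outside the sphere and meets it transversally at both ends.

*Step 4.* We move $x$ to $z$. Let $\gamma:[0,1]\to\mathcal C$ be a smooth path from $x$ to $z$, and choose a constant $\lambda$ with
$$\langle x',\dot\gamma\rangle+\lambda\Gamma(\gamma,x')\le-1\quad\text{on }[0,1].$$
Define $v$ at the radius $(1+\delta s)r$ so that $s\mapsto(1+\delta s)\gamma(s)$ solves (4). This solution is rising, and the law stays bounded as $\delta\to0$. By (6), the other arc has $\dot J\le-\frac12$ in this shell, so it moves by only $O(\delta)$. For small $\delta$, Step 3 joins the two arcs by a constant law outside the shell.

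Finally, resolve the chain of Step 2 and adjust the last constant $v$ so that the arcs still join. One factor of the derivative of the transit map tends to zero, and the other factors converge. This proves the bound. ∎

### C. Convergence on $M$

We can now prove the main result.

**Theorem 3.** Let $G$ be non-abelian and let $J$ satisfy Assumption 1. For every neighborhood $\mathcal U$ of $o$ there are a neighborhood $\mathcal V$ of $o$ and a bounded static law, smooth on $(0,\infty)$, such that every solution starting in $\mathcal V$ remains in $\mathcal U$ and converges to $o$ at an exponential rate.

*Proof.* We first assemble a law for (4). Modify the law of Lemma 2 on thin layers so that it is smooth and equals $(\lambda,v)=(0,rb)$ near $r=\frac12$ and $r=1$. The conclusions of the lemma persist. Extend the law to $(0,1]$ by
$$\lambda(r/2)=\lambda(r),\qquad v(r/2)=v(r)/2. \tag{7}$$
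On $[1,R]$ use $(0,rb)$. For $r\ge R$ use $(\lambda_*(r/R),Rv_*(r/R))$, where $(\lambda_*,v_*)$ is the law of Lemma 3 with $\eta=\kappa/7$.

Let $K=\{x\in S_2:\langle x,b\rangle\ge-1\}$. Solutions from $K$ follow rays in the direction $b$ that miss the closed unit ball. For large $R$, they reach $S_R$ within distance $3$ of $Rb$, and return to it within distance $3\eta$ of $-Rb$. They then move in the direction $b$ and reach $S_1$ within distance $6\eta$ of $-b$. Thus $K$ is carried into the interior of $D$. Fix such an $R$ and smooth the remaining jumps.

Now apply the law $(\lambda(r/\sigma),\sigma v(r/\sigma))$ to the true system (3). In the variable $z=x/\sigma$,
$$\dot z=\lambda(|z|)\,\sigma^{-1}a(\sigma z)+B(\sigma z)\,v(|z|). \tag{8}$$
This converges to (4), uniformly on compact sets, as $\sigma\to0$. Hence, for all small $\sigma$, system (8) carries $K$ into $D$ within a fixed ball, and carries $D$ into $\frac12D$ by falling arcs. By (7), the restriction of (8) to $2^{-k-1}\le|z|\le2^{-k}$ is a rescaled copy of the case $k=0$, with $\sigma$ replaced by $2^{-k}\sigma$. So a solution that reaches $D$ stays in the unit ball forever.

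Let $\mathcal V=\{|z|<2\}$. A solution that leaves $\mathcal V$ first meets $S_2$ with $\dot J\ge0$. For small $\sigma$ this point lies in $K$. Therefore every solution from $\mathcal V$ stays in $\mathcal U$, and remains in $\mathcal V$ after some time.

On $\mathcal V$, for small $\sigma$, equations (3) and (7) give constants $c,C>0$ with
$$\dot L\ge c|x|,\qquad |\dot x|\le C|x|,\qquad |L|\le C|x|.$$
Since $L$ is bounded, both $|x|$ and $|\dot x|$ are integrable in time, so $x\to0$. Then $L$ increases to zero and $\dot L\ge(c/C)|L|$, so $L$ decays exponentially. Finally,
$$|x(t)|\le C\int_t^\infty|x(s)|\,ds\le\frac Cc\,|L(t)|.\qquad ∎$$

Theorems 2 and 3, with the rescaling after Definition 1, give the following classification.

**Corollary 1.** Under Assumption 1 and for $N\ge2$, the following are equivalent.

1. $G$ is non-abelian.
2. The basin of some static law has positive measure.
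3. The basin of some static law that is smooth on $[0,\infty)$ contains a neighborhood of $o$.

## V. Synchronization on $SO(3)$ and $SE(3)$

Let $G$ be $SO(3)$ or $SE(3)$ in its usual matrix form. For a connected graph with edge set $\mathcal E$, consider the Frobenius cost
$$J=\tfrac12\sum_{(i,j)\in\mathcal E}\|g_i-g_j\|^2. \tag{9}$$
It is analytic and proper on $M$, and it satisfies Assumption 1. The examples of [1] are the case of a triangle.

Fix any family of connected graphs on $m$ vertices, and a number $\bar y>0$ such that none of their costs has a critical value in $(0,\bar y]$. To treat the graphs together, we replace $M$ by a disjoint union of copies, one for each graph. All levels in this section lie in $(0,\bar y]$.

The cost (9) is invariant under the common rotation $x\mapsto xk$ given by $g_j\mapsto g_jk$, $k\in SO(3)$. Let $E_1,E_2,E_3$ generate these rotations about the axes $e_1,e_2,e_3$. Write $\mathcal L^m=(\mathbb R^3)^d$, where $d=m$ or $2m$, and let the first component be the angular velocity of agent 1. Define $p=(p_1,\dots,p_d)$ and $\phi_V$ by
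$$\phi_V=VJ=\sum_i\langle V_i,p_i\rangle,$$
and put $P=\max_{J\le\bar y}|p|$. We have $p_i(xk)=k^{-1}p_i(x)$, so
$$\phi_V(xk)=\operatorname{tr}(k\,Vp^T),\qquad Vp^T=\sum_iV_i\,p_i(x)^T. \tag{10}$$
Rotations span the $3\times3$ matrices and have mean zero. Hence, for some $c_0>0$,
$$\psi_V(x):=-\min_k\phi_V(xk)\ge c_0|Vp^T|. \tag{11}$$
The linear map $V\mapsto Vp^T$ acts in the same way on three rows. It therefore has at least three singular values not smaller than $|p|/\sqrt3$.

### A. Alignment and reflection

A *block* is a piecewise smooth law on an interval of levels $[y-\delta,y]$.

**Lemma 4.** Fix $V$, $y$ and $\gamma,T,\eta>0$. For all small $\delta$ there is a block with the following properties. Points of the upper level with $\phi_V\le-\gamma$ fall through it, and points of the lower level with $\phi_V\ge\gamma$ rise through it. Each of these points exits within $\eta$ of its image under the time $T$ flow of
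$$Y=\frac{\phi_V}{|\phi_V|^3}\sum_i(E_i\phi_V)E_i.$$

*Proof.* Let $\zeta(s),\beta(s)$, $s\in[0,1]$, be piecewise constant combinations of the $E_i$. Let $k'=k\zeta$ with $k(0)=I$, and put
$$u(y-\delta s)=\mathrm{Ad}_{k(s)}\big(V+\delta^{-1}\beta(s)\big).$$
For $z=xk(s)$ we obtain $\dot J=\phi_V(z)$ and
$$\frac{dz}{ds}=\zeta-\frac{\beta}{\phi_V}-\delta\frac{V}{\phi_V}. \tag{12}$$
For $\delta=0$, the fields $E_i$ and $E_i/\phi_V$ are available with either sign, and
$$\sum_i[E_i,E_i/\phi_V]=-\phi_V^{-2}\sum_i(E_i\phi_V)E_i.$$
This field equals $Y$ where $\phi_V<0$, and $-Y$ where $\phi_V>0$.

Choose $\zeta,\beta$ to run through the three flow commutators with times $\sqrt{T/q}$, repeated $q$ times. Then $k(1)=I$. By the product formula for commutators, as $q\to\infty$ this word approximates the time $T$ flow of $Y$ on $\{\phi_V\le-\gamma\}$. The reversed word does so on $\{\phi_V\ge\gamma\}$. The convergence is uniform on $\{J\le\bar y\}$, and intermediate points stay close to the flow lines. Since $Y$ does not decrease $|\phi_V|$, these points have $|\phi_V|\ge\gamma/2$. Fix a large $q$, and then let $\delta\to0$ in (12). ∎

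**Lemma 5.** Consider a polygonal path of length $\Lambda$ from $V$ to $V'$, and a finite absolutely continuous measure $\nu$ on the level $y$. Suppose that at $\nu$-almost every point, $\phi_V<0$ and $Wp^T\ne0$ for all $W$ on the path. For each $\eta>0$ there are arbitrarily thin blocks with the following properties.

1. All but $\eta$ of the mass falls through. Each retained point exits within $\eta$ of a minimizer of $\phi_{V'}$ on its original rotation orbit.
2. Write $\phi=\phi_V$ on the upper level and $\phi=\phi_{V'}$ on the lower level. Every solution that enters from either side with $|\phi|\ge P\Lambda+2\eta$ crosses the block without turning, and $|\phi|$ drops by at most $P\Lambda+\eta$.

*Proof.* After discarding a small mass, we have $\psi_W\ge4\gamma_0>0$ along the whole path. Subdivide the path at points $V^0=V,\dots,V^q=V'$ with $P|V^{i+1}-V^i|<\gamma_0$. Stack the blocks of Lemma 4 for $V^0,\dots,V^q$, from the top down.

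As a function of a unit quaternion representing $k$, the expression (10) is a quadratic form. Its negative gradient flow takes almost every $k$ to a minimizer. By Fubini's theorem, the flow of $Y$ for $V^i$ drives $\phi_{V^i}$ to $-\psi_{V^i}$ from almost every point of a level at which $\phi_{V^i}<0$.

Transit maps preserve absolute continuity. In each block in turn, we can thus take $T$ large and the other parameters of Lemma 4 small, so that all but an arbitrarily small mass exits arbitrarily close to a minimizer. The functions $\psi_W$ are rotation invariant, so they change arbitrarily little. Hence $\phi_{V^{i+1}}<0$ at the exit, and the induction continues. This proves the first claim.

The second claim follows because $Y$ does not decrease $|\phi_{V^i}|$, and $|\phi_{V^{i+1}}-\phi_{V^i}|\le P|V^{i+1}-V^i|$. ∎

The next block reflects rising solutions and transmits aligned falling ones. Put $V_\alpha=(e_1+\alpha e_3,0,\dots,0)$.

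**Lemma 6.** Given $\gamma>0$, the following holds for all small $\alpha>0$. For each $\gamma'>0$ and all small $\delta$, the constant block $V_\alpha+3P\delta^{-1}E_3$, placed at any level, has two properties.

1. A solution that enters from below with $\phi_{V_\alpha}\ge\gamma$ returns to the lower level with $\phi_{V_\alpha}\le-\gamma/2$.
2. A point of the upper level falls through if $|p_1|\ge\gamma'$ and the angle between $p_1$ and $-e_3$ is at most $\alpha/2$.

*Proof.* In the time $t/\delta$, the height $s=(J-y+\delta)/\delta\in[0,1]$ satisfies
$$s'=\langle e_1+\alpha e_3,p_1\rangle,\qquad p_1'=3P\,p_1\times e_3+O(\delta).$$
For $\alpha=\delta=0$, the height is a constant plus a sinusoid of amplitude at most $\frac13$. Starting from $0$, it stays below $1$ and returns to $0$ with the opposite velocity. The first claim follows by continuity and compactness. For $\delta=0$, both $|p_1|$ and the angle in the second claim are constant, so $s'\le-\alpha\gamma'/4$. The second claim follows in the same way. ∎

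### B. One law for all graphs

**Theorem 4.** For each graph of the family, fix an absolutely continuous probability measure on $\{J<\bar y\}$. For every $\epsilon>0$ there is one smooth static law such that, for each graph, with probability at least $1-\epsilon$ the solution converges to $o$ and satisfies $J(t)\le(1+\epsilon)J(0)$ for all $t\ge0$.

*Proof.* Let $\mu$ be the sum of the measures. The function $\langle e_1,p_1\rangle$ is analytic and is not identically zero on any copy of $M$. So it is nonzero almost everywhere, and almost everywhere on almost every level. We choose all subdivision points below $\bar y$ among such levels.

We build the law downwards from $\bar y$, starting with no arriving mass. Suppose that the law above $y^*$ delivers an absolutely continuous measure $\nu$ to the level $y^*$, falling under a constant law. Let $0<y_*<y^*$ and $\epsilon'>0$. We extend the law to $[y_*,y^*]$ so that all but $\epsilon'$ of the combined mass of $\nu$ and $\mu|_{\{y_*<J<y^*\}}$ is delivered to $y_*$ in the same manner.

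*Construction.* Choose $\gamma>0$ with $\mu\{|\langle e_1,p_1\rangle|<4\gamma\}<\epsilon'/4$. Then choose $\alpha\le\gamma/(16P)$ as in Lemma 6. Divide $[y_*,y^*]$ into intervals with lengths between $\Delta/2$ and $\Delta$. On each interval, from the top down, place the following:

- (a) a block of Lemma 5 from the preceding constant law to $(e_3,0,\dots,0)$;
- (b) a block of Lemma 6;
- (c) a block of Lemma 5 along the segment from $V_\alpha$ to some $W$ with $|W-V_\alpha|\le\alpha$, with $\eta\le\gamma/16$;
- (d) the constant law $W$ on the rest of the interval.

For $p\ne0$, the subspace $\{V:Vp^T=0\}$ has codimension at least three. For almost all arriving mass, both ends of the path in (a) lie outside it, since the mass is falling and $p_1\ne0$. By Fubini's theorem, a path of two segments through almost any intermediate point satisfies the hypothesis of Lemma 5. Likewise, almost every $W$ is admissible in (c).

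Along rising or falling arcs in (d),
$$\Big|\frac{d\phi_W^2}{dJ}\Big|=2|W(WJ)|\le C_0, \tag{13}$$
where $C_0$ is independent of $W$ and $\Delta$. So a solution with $\phi_W^2>C_0\Delta$ crosses (d) without turning.

*Mass arriving from above.* Block (a) aligns $p_1$ with $-e_3$. Hence all but an arbitrarily small part of this mass falls through (a) and (b). Let $\nu_1$ be the resulting measure, which does not depend on the new $W$.

Take $W$ uniformly distributed in the ball of radius $\alpha$ about $V_\alpha$. The norm $|p|$ is bounded below on $\{y_*\le J\le y^*\}$. By (11) and the bound on singular values, at each point the probability that $\psi_W\le t$ is at most $Ct^3$, with $C$ independent of $\Delta$. By Fubini's theorem we can fix an admissible $W$ with
$$\nu_1\{\psi_W\le2\sqrt{C_0\Delta}\}\le C'\Delta^{3/2},$$
where $C'$ is also independent of $\Delta$. Apart from an arbitrarily small loss, the remaining mass leaves (c) with $\phi_W<-\sqrt{C_0\Delta}$ and falls through (d). There are $O(1/\Delta)$ intervals, so the total loss can be made $O(\sqrt\Delta)$.

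*Mass starting in the interval.* The blocks can be made so thin that they contain arbitrarily little of $\mu$. Take $\Delta$ with $C_0\Delta<\gamma^2/16$. A point in (d) with $|\langle e_1,p_1\rangle|\ge4\gamma$ has $|\phi_W|\ge3\gamma$. By (13), it reaches an end of (d) with $|\phi_W|\ge2\gamma$.

If it is falling, it has reached the bottom of the interval. If it is rising, it crosses (c), is reflected in (b), and crosses (c) again. It then has $\phi_W\le-\gamma/4$ and falls through (d). Its cost never exceeds the initial value by more than $\Delta$.

*Iteration.* Choose $\Delta<\epsilon y_*/2$ so small that the total loss is less than $\epsilon'$. Restrict to a compact family of retained arcs, keeping the loss below $\epsilon'$, and smooth each jump on its lower side. The arrival maps are submersions, so the delivered measure is absolutely continuous.

Repeat the construction with $y_*\to0$ and $\sum\epsilon'<\epsilon$. Along every retained solution $J$ tends to zero, so the solution tends to $o$. Finally, rescale the law to make it smooth at $0$. ∎

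**Remark 1.** The law in Theorem 4 is deterministic, and randomness enters only through the initial state. It depends on $\epsilon$ and on the given measures. We do not know whether a static law can synchronize three or more rigid bodies from almost every point of $M$.

## VI. Example on $SO(3)$

For two agents on $SO(3)$, almost global synchronization is obtained by a closed formula. Here $J=3-\operatorname{tr}(g_1^Tg_2)$. Let $Q(y)$ be the rotation about $e_2$ through the angle $2\log y$, and give the agents the body angular velocities
$$u_1=Q(J)\Big(e_3-\tfrac{\epsilon}{2}\sqrt J\,(e_1-e_3)\Big),\qquad u_2=Q(J)\Big(e_3+\tfrac{\epsilon}{2}\sqrt J\,(e_1-e_3)\Big). \tag{14}$$
The amplitude $\sqrt J$ and the logarithmic phase are borrowed from the dithered laws of [5], [6].

**Proposition 1.** For all small $\epsilon>0$, the law (14) gives $J\to0$ at an exponential rate from almost every initial state.

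*Proof.* Represent $g_1^Tg_2$ by a unit quaternion $(q,x)$, so that $J=4|x|^2$. With $\xi=(u_1+u_2)/2$ and $v=(u_2-u_1)/2$, equation (1) reads
$$\dot q=-\langle v,x\rangle,\qquad \dot x=qv+x\times\xi.$$
Write $x=|x|\,Q(J)w$ with $w\in S^2$, and put $\phi=w_1-w_3$. Then $\frac{d}{dt}\log|x|=\epsilon q\phi$, and
$$\dot q=-\epsilon(1-q^2)\phi,\qquad \dot w=w\times e_3+\epsilon q\,(e_1-e_3-\phi w-4\phi\,e_2\times w). \tag{15}$$
This is a smooth system on $[-1,1]\times S^2$, and both boundary spheres are invariant. Averaging over the rotation about $e_3$ gives a rotation invariant field. In the time $\epsilon t$, it satisfies
$$q'=w_3(1-q^2),\qquad w_3'=q(1-w_3^2).$$

The function $qw_3$ increases strictly along the averaged flow, except on five invariant sets. These are the hyperbolic sinks $\pm(1,e_3)$, the hyperbolic sources $\pm(1,-e_3)$, and the circle $q=w_3=0$. The circle is normally hyperbolic, with normal exponents $\pm1$.

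As $\epsilon\to0$, the flow map of (15) at time $2\pi\lfloor1/(2\pi\epsilon)\rfloor$ converges in $C^1$ to the time one map of the averaged field. The strict Lyapunov function then forces every orbit to remain eventually in a small neighborhood of one of the five sets. By persistence of normally hyperbolic manifolds [16], orbits that remain near the circle lie on a two-dimensional $C^1$ stable manifold, so they form a null set. Only the perturbed source itself remains near a source.

All other orbits converge exponentially to the perturbed sinks. These lie on the invariant spheres $q=\pm1$, where $J=4(1-q^2)=0$. ∎

## References

[1] F. Taringoo, "Synchronization on Lie groups: Coordination of blind agents," arXiv:1506.03150, 2015.

[2] A. Sarlette and R. Sepulchre, "Consensus optimization on manifolds," *SIAM J. Control Optim.*, vol. 48, 2009.

[3] H.-B. Dürr, M. S. Stanković, K. H. Johansson, and C. Ebenbauer, "Extremum seeking on submanifolds in the Euclidian space," *Automatica*, vol. 50, 2014.

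[4] F. Taringoo, P. M. Dower, D. Nešić, and Y. Tan, "Optimization methods on Riemannian manifolds via extremum seeking algorithms," arXiv:1412.2841, 2014.

[5] V. Grushkovskaya, A. Zuyev, and C. Ebenbauer, "On a class of generating vector fields for the extremum seeking problem: Lie bracket approximation and stability properties," *Automatica*, vol. 94, 2018.

[6] R. Suttner, *Output Optimization by Lie Bracket Approximations*. Dissertation, Universität Würzburg, 2020.

[7] M. Abdelgalil and J. I. Poveda, "On Lie-bracket averaging for a class of hybrid dynamical systems with applications to model-free control and optimization," arXiv:2308.15732, 2023.

[8] M. Abdelgalil, M. Krstić, and J. I. Poveda, "Stochastic Lie-bracket approximations for zeroth-order optimization on manifolds," arXiv:2609.38069, 2026.

[9] B. Hunnekens, M. Haring, N. van de Wouw, and H. Nijmeijer, "A dither-free extremum-seeking control approach using 1st-order least-squares fits for gradient estimation," in *Proc. IEEE Conf. Decision and Control*, 2014.

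[10] A. S. Matveev, H. Teimoori, and A. V. Savkin, "Navigation of a unicycle-like mobile robot for environmental extremum seeking," *Automatica*, vol. 47, 2011.

[11] N. O. Aminde, T. R. Oliveira, V. H. P. Rodrigues, and L. Hsu, "Dither-free multivariable extremum seeking control via sliding mode and cyclic search," arXiv:2612.14142, 2026.

[12] H.-B. Dürr, M. S. Stanković, C. Ebenbauer, and K. H. Johansson, "Lie bracket approximation of extremum seeking systems," *Automatica*, vol. 49, 2013.

[13] A. Scheinker and M. Krstić, "Extremum seeking with bounded update rates," *Systems Control Lett.*, vol. 63, 2014.

[14] M. Abdelgalil, Y. Aboelkassem, and H. Taha, "Sea urchin sperm exploit extremum seeking control to find the egg," *Phys. Rev. E*, vol. 106, L062401, 2022.

[15] M. A. Krasnosel'skii and P. P. Zabreiko, *Geometrical Methods of Nonlinear Analysis*. Springer, 1984.

[16] M. W. Hirsch, C. C. Pugh, and M. Shub, *Invariant Manifolds*, Lecture Notes in Mathematics 583. Springer, 1977.
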